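# Square-Root Bias: Sharp Finite-Step Bounds for Discrete Langevin Replica Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

The unadjusted discrete Langevin samplers A-DULA and AV-DULA update all coordinates in parallel, at the price of a stationary bias. For general targets, the known bound on this bias is $Ch^\gamma$, where $h$ is the effective step size, $\gamma\le1$ depends on the move penalty, and $C$ contains a factor exponential in the dimension $d$. We prove that, for smooth energies, the worst-case bias has order $\min\{1,h\sqrt{d/\lambda}\}$, where $\lambda$ is the spectral gap of the limiting jump process. The upper bound holds in chi-square distance, uniformly in time. For A-DULA, its constant depends on the energy only through the operator norm of the discrete Hessian, which need not be small. An explicit family of targets gives a matching lower bound in total variation, jointly in $h$, $d$ and $\lambda$. For replica exchange, the upper bound holds with the gap of the coupled process and is uniform over swap intensities up to order $1/h$.

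## 1 Introduction

Discrete Langevin samplers (Zhang et al., 2022) approximate a law $\pi\propto e^U$ on a product space by updating all coordinates independently. Anonymous (2027) introduced two versions built from energy differences, A-DULA and AV-DULA, whose small-step limits are $\pi$-reversible jump processes. Theorem 3 of that paper states that, for sufficiently small $h$, either kernel $T$ satisfies

$$\|\nu T^n-\pi\|_{\rm TV}\le \tfrac12e^{-\lambda nh}\sqrt{\chi^2(\nu\mid\pi)}+C_\pi h^\gamma. \tag{1}$$

Its Proposition 4 is the analogue for two replicas with a fixed swap intensity $a$.

The constant obtained there contains the factor $\lambda^{-1}(\min\pi)^{-1/2}\ge 2^{d/2}/\lambda$. So (1) certifies only exponentially small steps, at which simultaneous updates almost never occur. The replica-exchange constant also depends on $a$, which leaves open whether faster swapping costs accuracy. We ask: *how large can the step be, and does the answer benefit from the acceleration that swaps provide?*

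We give three results.

1) The term $C_\pi h^\gamma$ in (1) can be replaced by $Ch\sqrt{d/\lambda}$, with an essentially unchanged mixing rate and in a stronger distance (Theorem 2). The constant depends only on local regularity.

2) This order is attained by both samplers, in every dimension $d\ge2$ and for all small $h$ and $\lambda$ (Theorem 3).

3) With swaps, $\lambda$ becomes the gap of the replica-exchange process, and the constant does not depend on the swap intensity (Theorem 4).

### 1.1 Related work

**Unadjusted discrete samplers.** Bach and Saremi (2025) and Gissler et al. (2026) analyze the binary case by contraction, under Dobrushin-type smallness conditions. In Hamming–Wasserstein distance, the latter obtain bias $O(dh)$ for the one-stage sampler when $dh\le1$, and $O(d^3(1+\sqrt h)^{d}\sqrt h)$ for the proximal sampler. Anonymous (2027) removes the smallness condition but incurs the constant above. Dai Pra et al. (2012) find the regime $h^2d\to0$ for a reversible parallel dynamics with weak pair interactions, using its explicit stationary law. Our kernels are generally not reversible and have no such formula. Sharp results for $\tau$-leaping in discrete diffusion models (Dmitriev et al., 2026) concern a different, finite-horizon problem.

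**Perturbation of Markov chains.** General $L^2$ bounds divide the one-step error by the spectral gap (Negrea and Rosenthal, 2017; see Cui et al., 2022, for parallel tempering). Lin et al. (2023, 2026) obtain a square-root improvement for perturbed Gibbs samplers under structural or entropy-factorization assumptions. Our proof needs only a Poincaré inequality for the target. Its main task is to control order $\sqrt d$ simultaneous updates.

**Techniques.** Interpolating one step by a process with frozen coefficients comes from the continuous theory (Vempala and Wibisono, 2019; Chewi et al., 2022). Gaining an order by conditioning on the endpoint is in the spirit of Mou et al. (2019). We also use Girsanov's formula and a jump version of the process of Föllmer (1985). The lower bound combines a Poisson-equation test function (Mattingly et al., 2010) with the harmonic coordinate of periodic homogenization.

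## 2 Setting: Smoothness without Smallness

Let $\mathcal X=\prod_{i=1}^d\mathcal X_i$ with $2\le|\mathcal X_i|\le S$. Each $\mathcal X_i$ carries a connected graph and a symmetric penalty $\ell_i$. The penalty is $0$ on the diagonal, equals $D>0$ on edges, and exceeds $D$ otherwise. For a step size $\eta$, put $h=e^{-D/\eta}$.

A *move* at $x$ is a pair $m=(i,b)$ with $b\ne x_i$. It leads to $x^m=x^{i\to b}$. Let $\mathcal M_i(x)$ be the set of moves in coordinate $i$. Define

$$w_m=e^{-(\ell_i(x_i,b)-D)/\eta},\qquad \nabla_mg(x)=g(x^m)-g(x),$$

$$s_m(x)=\frac{e^{\nabla_mU(x)}}{1+e^{\nabla_mU(x)}}\ \ \text{(A-DULA)},\qquad s_m(x)=e^{\nabla_mU(x)}\ \ \text{(AV-DULA)}.$$

Given a vector $\xi\ge0$ indexed by the moves at $z$, let $\mathsf P_{t,z}[\xi]$ be the product law in which coordinate $i$ makes the move $m\in\mathcal M_i(z)$ with probability $tw_m\xi_m/Z_i$ and otherwise stays. Here $Z_i=1+t\sum_{m\in\mathcal M_i(z)}w_m\xi_m$.

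Set $B_t(z,\cdot)=\mathsf P_{t,z}[s(z)]$. Set $A_t=I$ for A-DULA and $A_t(z,\cdot)=\mathsf P_{t,z}[\mathbf 1]$ for AV-DULA. The samplers of Anonymous (2027) are the kernels $T=A_hB_h$.

Let $G$ be the generator with rates $w_ms_m$ for A-DULA and $w_m(1+s_m)$ for AV-DULA. It is $\pi$-reversible because the penalties are symmetric. The limiting generator $Q$ keeps only the moves along graph edges, for which $w_m=1$. We write $\lambda$ for the spectral gap of $Q$. The Dirichlet form of $G$ dominates that of $Q$. Comparing $T$ with $G$, instead of counting non-edge moves as errors, is what removes the exponent $\gamma$.

For $x,b,c\in\mathcal X$, define the discrete Hessian by $H_{ii}=0$ and

$$H_{ij}(x;b,c)=U(x^{i\to b_i,\,j\to c_j})-U(x^{i\to b_i})-U(x^{j\to c_j})+U(x),\qquad i\ne j.$$

Fix $L,\kappa\ge1$ and $\beta$ such that, for all arguments,

$$\|H(x;b,c)\|_{\rm op}\le L,\qquad \sum_{m\in\mathcal M_i(x)}w_m\le\kappa,\qquad |\nabla_mU(x)|\le\beta. \tag{2}$$

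Such constants exist for every target. One can take $\kappa=1$ on the hypercube. On paths with the quadratic penalty and $h\le1/2$, one can take $\kappa=3$.

**Convention.** Constants $C$ depend only on $(L,\kappa)$ for A-DULA and only on $(L,\kappa,\beta)$ for AV-DULA. We put $\bar s=1$ for A-DULA and $\bar s=e^\beta$ for AV-DULA, so that $s_m\le\bar s$. We write $\|\cdot\|$ for the $L^2(\pi)$ norm and $\chi(\nu\mid\pi)=\|\nu/\pi-1\|\ge2\|\nu-\pi\|_{\rm TV}$.

## 3 Finite-Step Convergence Revisited

### 3.1 One-Step Error and Stationary Bias

The first result bounds the error of one step by the amount that the exact dynamics dissipates during that step.

**Proposition 1.** *Suppose $hS\le1$ and $2\kappa\bar s\,h\sqrt d\le1$. For either sampler and every $g:\mathcal X\to\mathbb R$,*

$$\|(T-e^{hG})g\|^2\le Cdh^3\big(\|g\|^2-\|e^{hG}g\|^2\big). \tag{3}$$

No mixing assumption enters (3). Slowly relaxing functions dissipate little and are therefore perturbed little. This is the source of the square root of the gap in the main theorem.

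**Theorem 2.** *There is a constant $C$ such that the following holds for either sampler. If $hS\le1$ and*

$$\varepsilon:=Ch\sqrt{d/\lambda}\le1,$$

*then for every initial law $\nu$ and every $n\ge0$,*

$$\chi(\nu T^n\mid\pi)\le e^{-(1-\varepsilon)\lambda nh}\,\chi(\nu\mid\pi)+\varepsilon. \tag{4}$$

*In particular, the stationary law $\widehat\pi$ of $T$ satisfies $\chi(\widehat\pi\mid\pi)\le\varepsilon$.*

Since $e^{-(1-\varepsilon)u}\le e^{-u}+\varepsilon$ and $\chi(\nu\mid\pi)\le(\min\pi)^{-1/2}$, inequality (4) implies (1) with $\gamma=1$ for every penalty. It also shows that accuracy $\delta\in(0,1)$ is reached after

$$O\Big(\Big(\frac{\sqrt d}{\lambda^{3/2}\delta}+\frac S\lambda\Big)\log\Big(2+\frac{\chi(\nu\mid\pi)}\delta\Big)\Big)$$

iterations.

As an example, take $U(x)=\frac12x^\top Wx+b^\top x$ on $\{\pm1\}^d$ with $0\preceq W\prec I$. Then $L=4$ is admissible, and the limit of A-DULA is Glauber dynamics at rate one per site. Its gap is at least $1-\|W\|_{\rm op}$ (Eldan et al., 2022). The total variation bias is therefore at most an absolute constant times $h\sqrt{d/(1-\|W\|_{\rm op})}$. This covers arbitrary fields and dense interactions with unbounded absolute row sums.

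### 3.2 A Matching Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$ and $0<h,\lambda\le c$. For either sampler, there is a target on a product of $d$ paths with the quadratic penalty, satisfying $hS\le1$ and (2) with $L=\kappa=3$ and $\beta=\log4$, whose limiting generator has gap at least $\lambda$ and for which*

$$\|\widehat\pi-\pi\|_{\rm TV}\ge c\min\{1,h\sqrt{d/\lambda}\}.$$

The target is a product of ladders with an asymmetric periodic energy. Simultaneous updates create a drift of order $h$ along each ladder. This drift acts over a length of order $\lambda^{-1/2}$, and the independent ladders contribute the factor $\sqrt d$.

## 4 Parallel Tempering with Unadjusted Local Updates

Consider $K$ replicas at temperatures $\tau_1,\dots,\tau_K\ge1$, with joint target $\Pi=\bigotimes_r\pi_{\tau_r}$, where $\pi_\tau\propto e^{U/\tau}$. Let $T^\otimes$ update the replicas independently, and let $Q^\oplus$ be its limiting generator.

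An *exchange kernel* is a $\Pi$-reversible Markov kernel $\Sigma$ whose transitions permute the replicas. Let $\lambda_\Sigma$ be the spectral gap of $Q^\oplus+(\Sigma-I)/h$.

**Theorem 4.** *There is a constant $C$ such that the following holds for either sampler. Let $\Sigma$ be an exchange kernel with spectrum in $[1-\sigma,1]$, where $0\le\sigma\le3/2$. If $hS\le1$ and $\varepsilon:=Ch\sqrt{Kd/\lambda_\Sigma}\le1$, then for all $\nu$ and $n$,*

$$\chi\big(\nu(T^\otimes\Sigma)^n\mid\Pi\big)\le\exp\Big(-\frac{(1-\varepsilon)\lambda_\Sigma nh}{1+2\sigma}\Big)\chi(\nu\mid\Pi)+\varepsilon.$$

The algorithm of Anonymous (2027) has $K=2$ and attempts a Metropolis swap with probability $ah$. In that case $\sigma=2ah$ is admissible, and $\lambda_\Sigma$ is the gap $\lambda_a$ of the limiting replica-exchange process. The bias is thus at most $Ch\sqrt{d/\lambda_a}$, with one constant for all $0\le a\le3/(4h)$.

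Since $\lambda_a$ is nondecreasing in $a$, faster swapping never worsens this bound. Any lower bound on $\lambda_a$, including the multimodal bound in Proposition 7 of that paper, now gives an admissible step size. The gap of the uncoupled cold chain plays no role.

## 5 Conclusion

For smooth energies, the worst-case bias of A-DULA and AV-DULA has order $\min\{1,h\sqrt{d/\lambda}\}$. Under replica exchange, the upper bound holds with the accelerated gap. We have not optimized the dependence on $L$, $\kappa$ and $\beta$, and we do not claim that the iteration count is optimal. The lower bound uses alphabets of size up to order $\lambda^{-1/2}$, so it does not settle the dependence on $\lambda$ for binary targets alone.

## References

Anonymous. Correct locally, swap globally: Discrete Langevin replica exchange. Submission to ICLR, 2027.

F. Bach and S. Saremi. Sampling binary data by denoising through score functions. arXiv:2502.00557, 2025.

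S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Chewi, M. Erdogdu, M. Li, R. Shen, and M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. *COLT*, 2022.

T. Cui, J. Dong, A. Jasra, and X. Tong. Convergence speed and approximation accuracy of numerical MCMC. arXiv:2203.03104, 2022.

P. Dai Pra, B. Scoppola, and E. Scoppola. Sampling from a Gibbs measure with pair interaction by means of PCA. arXiv:1201.5756, 2012.

D. Dmitriev, Z. Huang, and Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008, 2026.

R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 2022.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer, 1985.

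A. Gissler, S. Saremi, and F. Bach. Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587, 2026.

N. Lin, Y. Liu, and A. Smith. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246, 2023.

N. Lin, A. Smith, and Y. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495, 2026.

J. Mattingly, A. Stuart, and M. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM Journal on Numerical Analysis*, 2010.

W. Mou, N. Flammarion, M. Wainwright, and P. Bartlett. Improved bounds for discretization of Langevin diffusions: Near-optimal rates without convexity. arXiv:1907.11331, 2019.

J. Negrea and J. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. arXiv:1702.07441, 2017.

S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.

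R. Zhang, X. Liu, and Q. Liu. A Langevin-like sampler for discrete distributions. *ICML*, 2022.

## A Proofs and Supporting Results

### A.1 Preliminaries

**Notation.** The letter $m$ always denotes a move in coordinate $i$, and $k$ a move in coordinate $j$. For a move $k$ at $z$, let $\bar k$ be the reverse move at $z^k$, so that $w_{\bar k}=w_k$. We write $|v|_w^2=\sum_mw_mv_m^2$, use $\operatorname{dist}$ for Hamming distance, and let $\mathcal E$ be the Dirichlet form of $G$.

In Sections A.2.1–A.2.3 the hypotheses of Proposition 1 hold and $0<t\le h$. The weights $w$ stay fixed as $t$ varies. In particular $t\le1/2$, $t^2d\le1$ and $dS\le t^{-3}$, and every normalizer $Z_i$ below lies in $[1,3/2]$.

**Differentiating a product law.** Let $X$ have independent coordinates and make the move $m$ from $z$ with probability $p_m(\theta)$. The product rule gives

$$\frac{d}{d\theta}\mathbb Eg(X)=\mathbb E\sum_m\frac{p_m'(\theta)}{\mathbb P(X_i=z_i)}\,\mathbf 1_{\{X_i=z_i\}}\nabla_mg(X). \tag{5}$$

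**Concentration.** We use Theorem 6.7 of Boucheron et al. (2013). If $X$ has independent coordinates and $\sum_j\big(\phi(x)-\min_{c}\phi(x^{j\to c})\big)^2\le v$ for all $x$, then

$$\mathbb P\big(\phi(X)>\mathbb E\phi(X)+u\big)\le e^{-u^2/(2v)},\qquad u>0. \tag{6}$$

### A.2 Proofs for Section 3

#### A.2.1 Consequences of Smoothness

Fix a base point $z$ and define

$$\zeta_{i,b}(x)=U(x^{i\to b})-U(x^{i\to z_i})-U(z^{i\to b})+U(z),$$

$$\zeta_i=\max_b|\zeta_{i,b}|,\qquad \zeta_*=\max_i\zeta_i,\qquad \phi=\Big(\sum_i(\zeta_i-8L)_+^2\Big)^{1/2}.$$

The function $\zeta_i$ does not depend on $x_i$. Since $\log s_m$ is a 1-Lipschitz function of $\nabla_mU$,

$$|\log s_m(x)-\log s_m(z)|\le\zeta_i(x)\qquad\text{whenever }x_i=z_i. \tag{7}$$

For moves $m,k$ at $x$, put $J_{mk}(x)=s_m(x^k)/s_m(x)-1$ if $i\ne j$, and $J_{mk}(x)=0$ otherwise.

**Lemma 5.**

(a) *For all $x$, $\sum_i\zeta_i(x)^2\le4L^2\operatorname{dist}(x,z)$.*

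(b) *At every state, $\big|\sum_{m,k}w_mw_ku_mJ_{mk}v_k\big|\le C|u|_w|v|_w$. Moreover, $\sum_mw_mJ_{mk}^2\le C$ for each $k$.*

(c) *If $X$ has independent coordinates with $\mathbb P(X_i\ne z_i)\le\kappa\bar st$, then $\mathbb Ee^{\phi(X)^2/(32L^2)}\le C$ and $\mathbb Ee^{4\zeta_*(X)}\le C$.*

*Proof.* For $b\in\mathcal X$ and $\|u\|_2\le1$, let $\Lambda=\sum_iu_i\zeta_{i,b_i}$. The vector $(\Lambda(x^{j\to c_j})-\Lambda(x))_j$ equals $(H(x;b,c)-H(x;z,c))^\top u$. Hence

$$\sum_j\max_{c_j}\big(\Lambda(x^{j\to c_j})-\Lambda(x)\big)^2\le4L^2. \tag{8}$$

(a) Restrict $\Lambda$ to the binary subcube spanned by $z$ and $x$. The gradient of its multilinear extension is an average of discrete gradients, so it has norm at most $2L$. Since $\Lambda(z)=0$, we get $\Lambda(x)\le2L\sqrt{\operatorname{dist}(x,z)}$. Maximize over $u$ and $b$.

(b) Select at most one row move and one column move in each coordinate. By Taylor's theorem, the corresponding submatrix of $J$ has entries $\rho_iH_{ij}+O(H_{ij}^2)$ with $|\rho_i|\le1$. The matrix $(H_{ij}^2)$ has row and column sums at most $L^2$. The submatrix therefore has operator norm at most $C$.

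Now make all the selections independently, choosing a move $m$ with probability $w_m/\kappa$. The expected bilinear form of the submatrix is $\kappa^{-2}\sum w_mw_ku_mJ_{mk}v_k$. The selected parts of $u$ and $v$ have expected squared norms $|u|_w^2/\kappa$ and $|v|_w^2/\kappa$. Cauchy–Schwarz gives the first claim. The second follows from (a) and $|J_{mk}(z)|\le C\zeta_i(z^k)$.

(c) Fix $(i,b)$ and $p=\pm\log(1/t)/(2L)$. Let $\delta_j(x)$ be the largest absolute change of $\zeta_{i,b}(x)$ under a move in coordinate $j$. By (8), $\sum_j\delta_j^2\le4L^2$. Expanding the exponential gives

$$\sum_j(e^{|p|\delta_j}-1)\le2L|p|\sqrt d+e^{2L|p|}=\sqrt d\log(1/t)+1/t.$$

Multiply all move probabilities of $X$ by $\theta\in[0,1]$. Then (5) and Gronwall's inequality give

$$\mathbb Ee^{p\zeta_{i,b}(X)}\le\exp\big(2\kappa\bar st(\sqrt d\log(1/t)+1/t)\big)\le C/t.$$

Use $y_+^2\le2p^{-2}e^{|p|y}$ and $e^{-8L|p|}=t^4$ to obtain $\mathbb E(|\zeta_{i,b}|-8L)_+^2\le Ct^3$. There are at most $dS\le t^{-3}$ pairs $(i,b)$, so $\mathbb E\phi^2\le C$.

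Next, $\phi=\max_{u,b}(\Lambda-8L\|u\|_1)$. Applying (8) to a maximizer at $x$ shows that (6) holds with $v=4L^2$. Together with $\mathbb E\phi\le C$, this gives the first bound. The second follows from $\zeta_*\le8L+\phi$. ∎

#### A.2.2 Comparison with a Reference Kernel

Let $\bar\pi=\pi A_t$. Define

$$V=e^{tG}\ \ \text{(A-DULA)},\qquad V(z,x)=\frac{\pi(x)A_t(x,z)}{\bar\pi(z)}\ \ \text{(AV-DULA)}.$$

In both cases $\bar\pi V=\pi$. We also have, for every move $k$ at $z$,

$$\bar\pi(z^k)s_{\bar k}(z^k)\le C\bar\pi(z)s_k(z). \tag{9}$$

For A-DULA this is detailed balance. For AV-DULA, sum over $y_j$ first in $\bar\pi(z)=\sum_y\pi(y)A_t(y,z)$. The column sums of the $j$th factor of $A_t$ lie in $[2/3,3/2]$, and changing $y_j$ changes $\pi(y)$ by a factor of at most $e^\beta$. Thus $\bar\pi(z^k)\le C\bar\pi(z)$, and (9) follows from $e^{-\beta}\le s\le e^\beta$.

Write $B=B_t$. For a move $k$ at $z$ and $\theta\in[0,1]$, set

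$$B^{k,\theta}(z,\cdot)=\mathsf P_{t,z}[\xi],\qquad \xi_m=s_m(z)\big(1+\theta J_{mk}(z)\big)\le\bar s.$$

Then $B^{k,0}(z,\cdot)=B(z,\cdot)$. The law $B^{k,1}(z,\cdot)$ agrees with $B(z,\cdot)$ in coordinate $j$, and with $B(z^k,\cdot)$ in all other coordinates.

**Lemma 6.** *For all $z,k,\theta$, $\ \sum_xB^{k,\theta}(z,x)^3/V(z,x)^2\le C$.*

*Proof.* **A frozen process.** The law $B^{k,\theta}(z,\cdot)$ is the time-$t$ law of a process $X$ started at $z$, with independent coordinates that each jump at most once. While $X_i=z_i$, its rates at time $u$ are

$$r_m=\frac{w_m\xi_m}{1+u\sum_{m'\in\mathcal M_i(z)}w_{m'}\xi_{m'}},\qquad\text{so}\qquad\Big|\log\frac{r_m}{w_ms_m(z)}\Big|\le\zeta_i(z^k)+Ct. \tag{10}$$

After coordinate $i$ has jumped, its rates are zero.

Consider a second process from $z$ with bounded rates $q_m$, positive wherever $r_m$ is. The likelihood ratio of the paths is

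$$R_q=\prod_{\rm jumps}\frac{r_m}{q_m}\,\exp\Big(-\int_0^t\sum_m(r_m-q_m)\,du\Big).$$

Suppose that, at all times and states $x$, with the convention $0/0=0$,

$$r_m\le Cq_m,\qquad\sum_m\frac{(r_m-q_m)^2}{q_m}\le C\big(1+td+\operatorname{dist}(x,z)\big). \tag{11}$$

Changing measure to the process with rates $r_m^5/q_m^4$ gives

$$\mathbb E_rR_q^4=\mathbb E_{r^5/q^4}\exp\int_0^t\sum_m\Big(\frac{r_m^5}{q_m^4}-5r_m+4q_m\Big)du.$$

Each summand is at most $C(r_m-q_m)^2/q_m$. The new process has total rate at most $Cd$, so its number of jumps is dominated by a Poisson variable of mean $Cdt$. Hence (11) implies

$$\mathbb E_rR_q^4\le\exp\big(Ct+Ct^2d+Cdt(e^{Ct}-1)\big)\le C. \tag{12}$$

If the $q$-process has time-$t$ law $V(z,\cdot)$, then $V(z,x)\ge\mathbb E_r[R_q^{-1}\mathbf 1_{\{X_t=x\}}]$. Conditional Jensen then gives, whether or not (11) holds,

$$\sum_x\frac{B^{k,\theta}(z,x)^3}{V(z,x)^2}\le\mathbb E_r\exp\big(2\,\mathbb E_r[\log R_q\mid X_t]\big). \tag{13}$$

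**A-DULA.** Take $q_m=w_ms_m(x)$. These rates can be too small for (11), so we truncate them. Put $M=8L+256L^2$. Let

$$\tilde q_m=\max\{q_m,\ e^{-M}w_ms_m(z)\}\quad\text{if }x_i=z_i,$$

and let $\tilde q_m=q_m$ otherwise. Then $r_m\le C\tilde q_m$ and $\tilde q_m\le w_m$. If $x_i=z_i$, then (7) and (10) give

$$\frac{(r_m-\tilde q_m)^2}{\tilde q_m}\le Cw_m\log^2\frac{r_m}{\tilde q_m}\le Cw_m\big(\zeta_i(z^k)+t+\zeta_i(x)\big)^2.$$

Each coordinate with $x_i\ne z_i$ contributes at most $\kappa$ to the sum in (11). By Lemma 5(a), $\tilde q$ satisfies (11).

Let $u_i$ be the jump time of coordinate $i$. Since $q\le\tilde q$, (7) gives

$$\log R_q\le\log R_{\tilde q}+Y,\qquad Y=\sum_{i\text{ jumps}}\big(\zeta_i(X_{u_i})-M\big)_+.$$

Given $X_t$, the jump times are independent, with densities at most $2/t$. Also $\zeta_i$ does not depend on coordinate $i$, and $(\zeta_i-M)_+\le(\zeta_i-8L)_+^2/(256L^2)$. Therefore

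$$4\,\mathbb E_r[Y\mid X_t]\le\frac1t\int_0^t\mathbb E_r\Big[\frac{\phi(X_u)^2}{32L^2}\,\Big|\,X_t\Big]du.$$

Jensen's inequality and Lemma 5(c) give $\mathbb E_re^{4\mathbb E_r[Y\mid X_t]}\le C$. Apply Cauchy–Schwarz in (13), followed by Jensen and (12) for $\tilde q$.

**AV-DULA.** Draw $W\sim V(z,\cdot)$, and switch each coordinate from $z_i$ to $W_i$ at an independent uniform time in $[0,t]$. This process ends with law $V(z,\cdot)$.

Suppose it is at $x$ at time $u<t$. Given its past, $W$ has law proportional to $V(z,y)(1-u/t)^{\operatorname{dist}(y,x)}$, restricted to those $y$ that agree with $x$ wherever $x$ differs from $z$. Denote this law by $\mathbb P'$. The process is therefore Markov. For $m=(i,b)$, its rate is $q_m=\mathbb P'(W_i=b)/(t-u)$ if $x_i=z_i$, and zero otherwise.

For $y_i=z_i$, the ratio $V(z,y^m)/V(z,y)$ equals $tw_ms_m(y)$ times a ratio of two normalizers of $A_t$. That ratio lies in $[2/3,3/2]$ and equals $1+O(t)$. So, when $x_i=z_i$,

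$$q_m=(1+O(t))\,w_m\,\mathbb E'\big[\mathbf 1_{\{W_i=z_i\}}s_m(W)\big].$$

It follows that $\mathbb P'(W_i\ne z_i)\le Ct\,\mathbb P'(W_i=z_i)$. Consequently $q_m\ge w_m/C$ and $\mathbb E'\operatorname{dist}(W,z)\le\operatorname{dist}(x,z)+Ctd$. By (7) and (10),

$$|r_m-q_m|\le Cw_m\big(\zeta_i(z^k)+t+\mathbb E'\zeta_i(W)\big).$$

Lemma 5(a) now gives (11). Inequalities (12) and (13), with Jensen, finish the proof. ∎

#### A.2.3 The One-Step Inequality

*Proof of Proposition 1.* Let $T_t=A_tB_t$. We shall prove

$$\|(\partial_tT_t-T_tG)g\|\le Ct\sqrt{d\,\mathcal E(g)}. \tag{14}$$

This suffices. Indeed,

$$T_h-e^{hG}=\int_0^h(\partial_tT_t-T_tG)e^{(h-t)G}dt,\qquad 2\int_0^h\mathcal E(e^{uG}g)\,du=\|g\|^2-\|e^{hG}g\|^2,$$

so (3) follows from (14) by Cauchy–Schwarz.

By duality, it is enough to bound $|\nu(\partial_tT_t-T_tG)g|$ for measures $\nu=f\pi$ with $f\ge0$ and $\|f\|\le1$. Put $\mu=\nu A_t$ and $F=\mu/\bar\pi$. Jensen's inequality gives $\bar\pi(F^2)\le1$.

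**Step 1: a common bound for the error terms.** Define

$$\Gamma_i(x)^2=\sum_{m\in\mathcal M_i(x)}w_ms_m(x)(\nabla_mg(x))^2,\qquad\Gamma^2=\sum_i\Gamma_i^2,$$

so that $\|\Gamma\|^2\le2\mathcal E(g)$. For a move $k$ at $z$, put

$$\alpha_k^\theta(z,x)=\bar\pi(z)s_k(z)F(z^k)B^{k,\theta}(z,x),\qquad\Psi_\theta(z,x)=\sqrt d\,\mu(z)B(z,x)+|\alpha^\theta(z,x)|_w.$$

Under $\mathbb E_{z,x}$, let $y$ be obtained by drawing $v$ uniformly from $[0,1]$ and then replacing each $x_i$ by $z_i$ independently with probability $v$. With base point $z$, set

$$\Omega(z,x)=e^{\zeta_*(x)}+\mathbb E_{z,x}e^{\zeta_*(y)}\ge1.$$

We claim that, for every $\theta$,

$$\sum_{z,x}\Omega(z,x)\Psi_\theta(z,x)\Gamma(x)\le C\sqrt{d\,\mathcal E(g)}. \tag{15}$$

If $x\sim B^{k,\theta}(z,\cdot)$, then Lemma 5(c) applies to $x$. Given $v$, it also applies to $y$. So $\Omega$ has a bounded fourth moment under this law. By Lemma 6 and Cauchy–Schwarz,

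$$\sum_x\frac{\Omega(z,x)^2B^{k,\theta}(z,x)^2}{V(z,x)}\le C.$$

Consequently

$$\sum_{z,x}\frac{\Omega^2\Psi_\theta^2}{\bar\pi(z)V(z,x)}\le C\sum_z\bar\pi(z)\Big(dF(z)^2+\sum_kw_ks_k(z)^2F(z^k)^2\Big)\le Cd.$$

The last step uses $s\le\bar s$, (9), and the substitution $(z,k)\mapsto(z^k,\bar k)$. Since $\bar\pi V=\pi$, Cauchy–Schwarz with respect to $\bar\pi(z)V(z,x)$ proves (15).

Call a quantity *negligible* if its absolute value is at most $Ct\sqrt{d\,\mathcal E(g)}$. We will use (15) together with

$$\sum_j\Gamma_j\le\sqrt d\,\Gamma,\qquad\sum_kw_k\alpha_k^\theta\,\Gamma_j\le\sqrt\kappa\,|\alpha^\theta|_w\,\Gamma.$$

**Step 2: removing one jump.** If $x_j=z_j$, then $B(z^k,x)$ and $B^{k,1}(z,x)$ differ only in their $j$th factors. Their ratio is at most $2tw_ks_{\bar k}(z^k)$. By (9),

$$\mu(z^k)B(z^k,x)\le Ctw_k\,\alpha_k^1(z,x)\qquad\text{whenever }x_j=z_j. \tag{16}$$

Every state whose $j$th coordinate differs from $x_j$ is uniquely of the form $z^k$ with $z_j=x_j$ and $k\in\mathcal M_j(z)$. So (15) and (16) show that

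$$\sum_{z,x}\mu(z)B(z,x)\sum_{j:\,x_j\ne z_j}\Gamma_j(x)\quad\text{is negligible.} \tag{17}$$

**Step 3: the target-informed stage.** Let $G^s$ be the generator with rates $w_ms_m$. By (5),

$$\mu(\partial_tB-BG^s)g=\sum_{z,x}\mu(z)B(z,x)\sum_mw_m\Big(\mathbf 1_{\{x_i=z_i\}}\frac{s_m(z)}{Z_i(z)}-s_m(x)\Big)\nabla_mg(x).$$

The terms with $x_i\ne z_i$ are negligible by (17). For the others, (7) gives $s_m(z)^2\le\bar s\,s_m(x)e^{\zeta_*(x)}$. Replacing $Z_i(z)$ by $1$ thus changes the inner sum by at most $Ct\sqrt d\,\Omega\Gamma$, which is negligible in total. It remains to bound

$$I=\sum_{z,x}\mu(z)B(z,x)\sum_{m:\,x_i=z_i}w_m\big(s_m(z)-s_m(x)\big)\nabla_mg(x).$$

Differentiating in $v$ and integrating over $[0,1]$ gives

$$s_m(z)-s_m(x)=\sum_{j:\,z_j\ne x_j}\mathbb E_{z,x}\big[s_m(y^{j\to z_j})-s_m(y^{j\to x_j})\big].$$

In the $j$th term, rename the starting state as $z^k$ with $z_j=x_j$. Then

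$$I=\sum_{z,x}\mathbb E_{z,x}\sum_{m,k}w_m\,s_m(y)\nabla_mg(x)\,J_{mk}(y)\,\mu(z^k)B(z^k,x).$$

Here $m$ and $k$ range over moves in coordinates where $z$ and $x$ agree. These are also moves at $y$, with the same weights. By (7), $s_m(y)^2\le\bar s\,s_m(x)e^{\zeta_*(x)+\zeta_*(y)}$. Lemma 5(b) at $y$, together with (16), now gives

$$|I|\le Ct\sum_{z,x}\Omega(z,x)\,|\alpha^1(z,x)|_w\,\Gamma(x).$$

This is negligible by (15), which proves (14) for A-DULA.

**Step 4: the perturbation stage of AV-DULA.** Let $G^1$ have rates $w_m$, so that $G=G^s+G^1$. It remains to show that $\nu(\partial_tA_t)Bg-\mu BG^1g$ is negligible. Now $s\ge e^{-\beta}$, so

$$\mu(z^k)B^{k,\theta}(z,x)\le C\alpha_k^\theta(z,x),\qquad\sum_{k\in\mathcal M_j(x)}w_k|\nabla_kg(x)|\le C\Gamma_j(x). \tag{18}$$

By (5),

$$\nu(\partial_tA_t)Bg=\sum_{z,k}w_k\mu_j(z)\big[Bg(z^k)-Bg(z)\big],\qquad\mu_j(z)=\frac{\sum_{y:\,y_j=z_j}\nu(y)A_t(y,z)}{1+t\sum_{k\in\mathcal M_j(z)}w_k}.$$

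If $y_j\ne z_j$ and $k=(j,y_j)$, then $A_t(y,z)=tw_kA_t(y,z^k)$. Hence

$$0\le\mu(z)-\mu_j(z)\le t\kappa\mu(z)+t\sum_{k\in\mathcal M_j(z)}w_k\mu(z^k). \tag{19}$$

Split the bracket as

$$\big[B^{\bar k,1}g(z^k)-Bg(z)\big]+\big[Bg(z^k)-B^{\bar k,1}g(z^k)\big].$$

*The first part.* The two laws agree outside coordinate $j$. Condition that coordinate to stay at its starting value under each law. This changes the two means by at most $Ct\,B^{\bar k,1}\Gamma_j(z^k)$ and $Ct\,B\Gamma_j(z)$, respectively. After summation against $w_k\mu_j(z)$, both errors are negligible by (15) and (18); for the former, substitute $(z,k)\mapsto(z^k,\bar k)$. What remains is

$$\sum_{z,x}B(z,x)\sum_{j:\,x_j=z_j}Z_j(z)\mu_j(z)\sum_{k\in\mathcal M_j(x)}w_k\nabla_kg(x).$$

By (19), and (18) with $\theta=0$, replacing $Z_j(z)\mu_j(z)$ by $\mu(z)$ has a negligible effect. By (17), so does adding the coordinates with $x_j\ne z_j$. The resulting expression is $\mu BG^1g$.

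*The second part.* After the same substitution, it contributes

$$-\int_0^1\sum_{z,k}w_k\mu_j(z^k)\,\partial_\theta B^{k,\theta}g(z)\,d\theta.$$

By (5),

$$\partial_\theta B^{k,\theta}g(z)=t\sum_xB^{k,\theta}(z,x)\sum_{m:\,x_i=z_i}w_m\big(s_m(z)J_{mk}(z)-E_{mk}\big)\nabla_mg(x),$$

where, with the parameters $\xi$ and $Z_i$ of $B^{k,\theta}(z,\cdot)$,

$$E_{mk}=\frac{t\xi_m}{Z_i}\sum_{m'\in\mathcal M_i(z)}w_{m'}s_{m'}(z)J_{m'k}(z).$$

Lemma 5(b) gives $\sum_{m,k}w_mw_kE_{mk}^2\le Ct^2d\le C$. So the matrix $(s_mJ_{mk}-E_{mk})$ also satisfies the bilinear bound of that lemma. By (18), the second part is at most $Ct\int_0^1\sum_{z,x}|\alpha^\theta|_w\Gamma\,d\theta$ in absolute value. This is negligible, and (14) follows. ∎

#### A.2.4 From One Step to All Times

**Lemma 7.** *Let $P$ and $\widehat P$ be Markov kernels with $\pi P=\pi$, and let $\vartheta\in(0,1]$. Suppose that, whenever $\pi(g)=0$,*

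$$\|Pg\|\le(1-\vartheta)\|g\|,\qquad\|(\widehat P-P)g\|^2\le\delta^2\big(\|g\|^2-\|Pg\|^2\big).$$

*If $\varepsilon_0:=\delta\sqrt{2/\vartheta}<1$, then for every probability measure $\nu$,*

$$\chi(\nu\widehat P^n\mid\pi)\le e^{-(1-\varepsilon_0)\vartheta n}\chi(\nu\mid\pi)+\frac{\varepsilon_0}{1-\varepsilon_0}.$$

*Proof.* Take $g_0$ with $\pi(g_0)=0$ and $\|g_0\|=1$. Define

$$g_{l+1}=\widehat Pg_l-\pi(\widehat Pg_l),\qquad u_l=\|g_l\|,\qquad v_l=\|Pg_l\|.$$

Since $u_l+v_l\le2u_l\le2(u_l-v_l)/\vartheta$, we have $\|(\widehat P-P)g_l\|\le\varepsilon_0(u_l-v_l)$. Therefore

$$u_{l+1}\le u_l-(1-\varepsilon_0)(u_l-v_l)\le e^{-(1-\varepsilon_0)\vartheta}u_l.$$

Since $\pi(Pg_l)=0$, we also have

$$|\pi(\widehat Pg_l)|\le\varepsilon_0(u_l-v_l)\le\frac{\varepsilon_0}{1-\varepsilon_0}(u_l-u_{l+1}).$$

Now $\nu\widehat P^ng_0=\nu(g_n)+\sum_{l<n}\pi(\widehat Pg_l)$. The first term is at most $\chi(\nu\mid\pi)u_n$, and the bounds on the remaining terms telescope. Take the supremum over $g_0$. ∎

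*Proof of Theorem 2.* A function of one coordinate has Dirichlet form at most $2\kappa(1+\bar s)$ times its variance. Hence $\lambda\le2\kappa(1+\bar s)$. If the constant in $\varepsilon$ is large enough, then $\varepsilon\le1$ implies the hypothesis on $h\sqrt d$ in Proposition 1.

Apply Lemma 7 with $P=e^{hG}$, $\widehat P=T$, $\delta^2=Cdh^3$, and

$$\vartheta=\frac{\lambda h}{1+2\lambda h}\le1-e^{-\lambda h}.$$

Both $\varepsilon_0$ and $\lambda h$ are at most a constant times $h\sqrt{d/\lambda}$. Enlarge the constant in $\varepsilon$ so that $2\varepsilon_0+2\lambda h\le\varepsilon$. Then $\varepsilon_0/(1-\varepsilon_0)\le\varepsilon$ and $(1-\varepsilon_0)\vartheta\ge(1-\varepsilon)\lambda h$. This proves (4). The stationary bound follows because $T$ has positive entries, so that $\nu T^n\to\widehat\pi$. ∎

#### A.2.5 The Lower Bound

*Proof of Theorem 3.* All constants in this proof are absolute.

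**One ladder.** On $\{0,\dots,S-1\}\times\{0,1\}$, let

$$\pi(l,e)\propto\omega_{l+2e},\qquad(\omega_0,\omega_1,\omega_2,\omega_3)=(1,1,2,4),$$

with indices taken modulo $4$. Assume that $S$ is large and $hS\le1$. Under the quadratic penalty, a move of length $p$ has $hw_m=h^{p^2}$.

The weights are within a factor $4$ of one another, and all edge rates of $Q$ are at least $1/5$. Comparison with simple random walk on the ladder gives a gap of at least $c_1/S^2$.

**A harmonic coordinate.** Let $c_{r,r'}$ be the conductance of an edge joining residues $r$ and $r'$. It equals $\omega_r\omega_{r'}/(\omega_r+\omega_{r'})$ for A-DULA and $\omega_r+\omega_{r'}$ for AV-DULA. The function $\psi(l,e)=l+u_{l+2e}$ satisfies $Q\psi=0$ away from the ends provided that, for each $r$,

$$c_{r,r+1}(1+u_{r+1}-u_r)+c_{r,r-1}(-1+u_{r-1}-u_r)+c_{r,r+2}(u_{r+2}-u_r)=0.$$

Substitution verifies the following solutions.

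| | $(c_{01},c_{12},c_{23},c_{30},c_{02},c_{13})$ | $(u_0,u_1,u_2,u_3)$ |
|---|---|---|
| A-DULA | $(15,20,40,24,20,24)/30$ | $(0,119,189,4)/629$ |
| AV-DULA | $(2,3,6,5,3,5)$ | $(0,13,17,8)/39$ |

**The drift from double moves.** Suppose $y$ is reached from $x$ by two edge moves $m,k$ in different coordinates. Put

$$\rho(x,y)=s_m(x)s_k(x)\ \ \text{(A-DULA)},\qquad\rho(x,y)=s_m(x)s_k(x)-\frac{\pi(y)}{\pi(x)}\ \ \text{(AV-DULA)}.$$

Let $\mathcal Rf(x)=\sum_y\rho(x,y)(f(y)-f(x))$, summed over these diagonal neighbors.

A rightward diagonal from residue $r$ ends at residue $r-1$. Write $(p,q,b,b')=(\omega_r,\omega_{r-1},\omega_{r+1},\omega_{r+2})$. The net flow $\iota_r=p\,\rho(x,y)-q\,\rho(y,x)$ along this diagonal is

$$\frac{pbb'}{(p+b)(p+b')}-\frac{qbb'}{(q+b)(q+b')}\ \ \text{(A-DULA)},\qquad(bb'-pq)\Big(\frac1p-\frac1q\Big)\ \ \text{(AV-DULA)}.$$

Away from the ends, $\mathcal R\psi$ depends only on the residue. Pairing the two directions of each diagonal gives

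$$\mathfrak d:=\sum_r\omega_r\,\mathcal R\psi(r)=\sum_r\iota_r(1+u_{r-1}-u_r).$$

The values are as follows.

| | $(\iota_0,\iota_1,\iota_2,\iota_3)$ | $\mathfrak d$ |
|---|---|---|
| A-DULA | $(1/15,\ 0,\ 2/45,\ -14/225)$ | $217/8325$ |
| AV-DULA | $(-3/2,\ 0,\ -1,\ 7/4)$ | $-43/78$ |

In both cases $\mathfrak d\ne0$.

**A bounded test function.** Fix a smooth $\Phi$ whose derivative is supported in $[1/4,3/4]$ and has integral one. Put $f=S^2\Phi(\psi/S)$. Its increments along edges are $O(S)$, and it is constant near each end of the ladder. Taylor's theorem and $Q\psi=0$ give

$$Qf=O(1),\qquad\mathcal Rf(l,e)=S\,\Phi'(l/S)\,\mathcal R\psi(l,e)+O(1).$$

The total weight of the ladder is $4S+O(1)$, and each residue appears twice in any four consecutive columns. A Riemann sum therefore gives $\pi(\mathcal Rf)=\mathfrak dS/8+O(1)$.

Let $g=(Tf-f)/h$. Then $\widehat\pi(g)=0$, and $g=Qf+O(hS)=O(1)$ uniformly. We claim that

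$$\pi(g)=h\,\pi(\mathcal Rf)+O(h). \tag{20}$$

For A-DULA, expanding the two-coordinate product gives

$$g=\frac{Qf+h\mathcal Rf+O(h^3S)}{Z_1Z_2}.$$

The numerator is $O(1)$ and $Z_1Z_2=1+O(h)$. Since $\pi Q=0$, (20) follows.

For AV-DULA, let $N(x,y)=\prod_ie^{-\ell_i(x_i,y_i)/\eta}$. Define a kernel and a probability measure by

$$\overline B(z,x)\propto N(z,x)\frac{\pi(x)}{\pi(z)},\qquad\pi'(x)\propto\pi(x)\sum_yN(x,y).$$

Then $A_h\overline B$ is the two-step Gibbs sampler for the joint weight $\pi(x)N(x,z)$, so it preserves $\pi'$.

The unnormalized weights of $B_h$ and $\overline B$ agree unless both coordinates move. On diagonal neighbors they differ by $h^2\rho$. Hence

$$(B_h-\overline B)f=h^2\mathcal Rf+O(h^3S),\qquad\pi'(g)=h\,\pi'A_h(\mathcal Rf)+O(h^2S).$$

Both $\pi'$ and $\pi'A_h$ are within $O(h)$ of $\pi$ in total variation. Since $g=O(1)$, $\mathcal Rf=O(S)$ and $hS\le1$, (20) follows.

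For all $S$ above an absolute constant, we conclude that

$$\widehat\pi(g)=0,\qquad\|g\|_\infty\le C,\qquad|\pi(g)|\ge c_2hS.$$

**Independent copies.** Choose $S=\lfloor\min\{\sqrt{c_1/\lambda},\,1/h\}\rfloor$. This is large enough when the constant $c$ of the theorem is small. Take $\lfloor d/2\rfloor$ independent ladders, and add a uniform bit if $d$ is odd. The gap is at least $\lambda$. The Hessian is block diagonal, with $2\times2$ antidiagonal blocks whose entries are at most $2\log4<3$ in absolute value. So (2) holds with the stated constants. The kernel and its stationary law factor over the ladders.

Use an odd number $n\ge d/6$ of the ladders. For each one, toss a coin with head probability $1/2+g/(2\|g\|_\infty)$. Under $\widehat\pi$ the coins are independent and fair. Under $\pi$ they are independent, with a common head probability $p$ such that $|p-1/2|\ge c_3hS$.

The probability of a majority of heads is increasing in $p$, with derivative

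$$n\binom{n-1}{(n-1)/2}\big(p(1-p)\big)^{(n-1)/2}.$$

This derivative is at least $c_4\sqrt n$ when $|p-1/2|\le1/(4\sqrt n)$. Therefore

$$\|\widehat\pi-\pi\|_{\rm TV}\ge c_5\min\{1,hS\sqrt d\}\ge c\min\{1,h\sqrt{d/\lambda}\}.\qquad∎$$

### A.3 Proofs for Section 4

*Proof of Theorem 4.* Regard $\Pi$ as one target in dimension $Kd$, with energy $\sum_rU(x^{(r)})/\tau_r$. Its Hessian is block diagonal and $\tau_r\ge1$, so (2) holds with the same constants. Its sampler is $T^\otimes$. Let $G$, $\mathcal E$ and all norms now refer to this target.

**An upper bound on the gap.** Fix $b\in\mathcal X_1$. The function $\sum_r\mathbf 1_{\{x_1^{(r)}=b\}}$ is unchanged by $\Sigma$, and its summands are independent under $\Pi$. Using it as a test function gives $\lambda_\Sigma\le2\kappa(1+\bar s)$. So Proposition 1 applies once the constant in $\varepsilon$ is large enough.

**The one-step error.** Put $P=e^{hG}\Sigma$ and $\widehat P=T^\otimes\Sigma$. Apply (3) to $\Sigma g$ and use $\|\Sigma g\|\le\|g\|$. This gives

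$$\|(\widehat P-P)g\|^2\le CKdh^3\big(\|g\|^2-\|Pg\|^2\big),$$

with a constant independent of $\Sigma$.

**Contraction.** Let $\Pi(g)=0$, $g'=\Sigma g$ and $g''=e^{hG}g'$. Write $\mathcal F(v)=\langle v,(I-\Sigma)v\rangle$, so that $0\le\mathcal F(v)\le\sigma\|v\|^2$. We use the scalar inequalities

$$1-x^2\ge2x^2(1-x)\quad(-\tfrac12\le x\le1),\qquad1-e^{-2u}\ge2ue^{-2u}+(1-e^{-u})^2\quad(u\ge0).$$

By the spectral theorem, they give

$$\|g\|^2-\|g'\|^2\ge2\mathcal F(g'),\qquad\|g'\|^2-\|g''\|^2\ge2h\mathcal E(g'')+\|g'-g''\|^2.$$

The triangle inequality for $\sqrt{\mathcal F}$ and Cauchy–Schwarz give

$$\mathcal F(g'')\le(\tfrac12+\sigma)\big(2\mathcal F(g')+\|g'-g''\|^2\big).$$

Set $\lambda'=\lambda_\Sigma/(1+2\sigma)\ge\lambda_\Sigma/4$. Combining these three estimates,

$$\|g\|^2-\|g''\|^2\ge2h\mathcal E(g'')+\frac{2\mathcal F(g'')}{1+2\sigma}\ge2h\lambda'\|g''\|^2.$$

Thus

$$\|Pg\|\le(1+2h\lambda')^{-1/2}\|g\|\le(1-\vartheta)\|g\|,\qquad\vartheta=\frac{h\lambda'}{1+2h\lambda'}.$$

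Apply Lemma 7. Choose the constant in $\varepsilon$ as in the proof of Theorem 2, with $Kd$ and $\lambda'$ in place of $d$ and $\lambda$. This gives the stated bound. ∎
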